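\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\decmin}{\mathrm{decmin}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\B}{\mathrm{B}}

\begin{document}

\title{A Short Proof of the Structural Theorem of\\
Decreasing Minimization on Integrally Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem that the decreasingly
minimal elements of an integrally convex set are exactly the points of
a unit discrete cube that lie on one face of the convex hull of the set.
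Murota and Tamura proved this in two ways, by discrete Fenchel duality
and by a combinatorial argument followed by Farkas' lemma.
We show by averaging that the cube and the face can both be read off from
the barycenter of the decreasingly minimal elements:
one may take its integral neighborhood and the smallest face containing it.
\end{abstract}

\noindent
{\bf Keywords}: discrete convex analysis, integrally convex set,
decreasing minimization, lexicographic optimization, barycenter

\section{Introduction}
\label{SCintro}

Decreasing minimization asks for a vector in a given set whose largest
component is as small as possible, whose second largest component is as
small as possible subject to this, and so on.
Formally, write $x{\downarrow}$ for the vector $x \in \RR^{n}$ sorted
into nonincreasing order, and write $x <_{\rm dec} y$ when $x{\downarrow}$
is lexicographically smaller than $y{\downarrow}$.
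We call $x \in S$ {\em decreasingly minimal}, or {\em dec-min}, in $S$
if every $y \in S$ satisfies $x{\downarrow} = y{\downarrow}$ or
$x <_{\rm dec} y$.
The dec-min elements of $S$ form a set $\decmin(S)$.
It may be empty, and it is always finite, since its members are
rearrangements of one another.

The study of this problem on base polyhedra goes back to
Fujishige \cite{Fuj80}.
Its discrete counterpart was developed by Frank and Murota
\cite{FMpartII,FMstruct,FMflow}, who determined the shape of $\decmin(S)$
when $S$ consists of the integer points of an integral base polyhedron
(an M-convex set) or is the intersection of two such sets
(an M$_{2}$-convex set).

\begin{theorem}[{\cite[Theorem~5.7]{FMstruct}, \cite[Corollary~1.2]{FMflow}}]
\label{THmatroid}
If $S$ is M-convex (respectively, M$_{2}$-convex), then $\decmin(S)$ is
an integer translate of the set of incidence vectors of the bases of a
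matroid (respectively, the common bases of two matroids).
\end{theorem}

Both classes consist of integrally convex sets, which are defined in
Section~\ref{SCic}. The following structural theorem for this wider class
is our subject. Here $\overline{S}$ is the convex hull of $S$, and
$[z,z']_{\ZZ} = \{ x \in \ZZ^{n} \mid z \le x \le z' \}$.

\begin{theorem}[{\cite[Theorem~13.23]{Mur24}, \cite[Theorem~1.3]{MT25}}]
\label{THmain}
If $S \subseteq \ZZ^{n}$ is integrally convex and
$\decmin(S) \ne \emptyset$, then there are a face $F$ of $\overline{S}$
and vectors $z, z' \in \ZZ^{n}$ with $z' - z \in \{0,1\}^{n}$ such that
\[
 \decmin(S) = F \cap [z,z']_{\ZZ} .
\]
Consequently $\decmin(S)$ is itself integrally convex.
\end{theorem}

The proofs known to us are the two given by Murota and Tamura \cite{MT25}.
One deduces the theorem from their Fenchel-type duality theorem for
integrally convex functions \cite{MT22}.
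The other finds the cube by a counting argument that runs through the
distinct component values of a dec-min element, and then constructs a
normal vector of the face by perturbation and Farkas' lemma.
Each obtains $F$ from a dual vector.

The purpose of this paper is to prove Theorem~\ref{THmain} with neither
a dual vector nor the counting argument.
We write the dec-min elements as the minimizers of a convex function that
is affine on each unit cube, and examine this function at their barycenter.
One averaging inequality then gives the inclusion $\subseteq$,
and one small step past the barycenter gives the inclusion $\supseteq$.
Section~\ref{SCprelim} proves the two properties of the function that we
need, and Section~\ref{SCproof} proves the theorem.
The only result used without proof is the textbook description of the
smallest face through a point.

The individual ingredients have appeared before.
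Encoding dec-minimality by a rapidly increasing function is taken from
\cite[Section~3.1]{FMpartII} and is used in both proofs of \cite{MT25}.
Linear interpolation of a separable convex function is a classical device
of integer programming; see Meyer \cite{Mey77}.
The second proof in \cite{MT25} also uses that the function is affine on
the cube (Claim~4.12), and it moves slightly away from the barycenter to
show that the normal vector, already constructed, is valid for all of $S$
(Claim~4.16).
Our contribution is the observation that the barycenter by itself
determines both the cube and the face.

\section{Preliminaries}
\label{SCprelim}

\subsection{Integrally convex sets and faces}
\label{SCic}

For $x \in \RR^{n}$, let $\lfloor x \rfloor$ and $\lceil x \rceil$ be its
componentwise roundings, and put
\[
 \B(x) = \{ y \in \RR^{n} \mid \lfloor x \rfloor \le y \le \lceil x \rceil \},
 \qquad
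 \N(x) = \B(x) \cap \ZZ^{n} .
\]
The set $\N(x)$ is the {\em integral neighborhood} of $x$.
Following \cite[Section~3.4]{Mur03}, which adapts a notion of Favati and
Tardella \cite{FT90} from functions to sets, we call a nonempty set
$S \subseteq \ZZ^{n}$ {\em integrally convex} if
\begin{equation} \label{ic}
 x \in \overline{S \cap \N(x)} \qquad \mbox{for every } x \in \overline{S}.
\end{equation}
As $\N(x) = \{ x \}$ for integral $x$, this implies
$\overline{S} \cap \ZZ^{n} = S$.

A {\em face} of a convex set $C \subseteq \RR^{n}$ is a convex subset $F$
such that, whenever a point of $F$ is a convex combination of points of $C$
with positive coefficients, all those points belong to $F$.
Every $c \in C$ lies in the relative interior of a unique face, which is the
smallest face containing $c$ \cite[Theorem~18.2]{Roc70}.
In other words, this face is
\begin{equation} \label{face}
 \{ y \in C \mid c + \varepsilon (c - y) \in C
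   \mbox{ for all sufficiently small } \varepsilon > 0 \} .
\end{equation}
The convex hull of an integrally convex set is a polyhedron \cite{MT20},
so its nonempty faces are the sets of minimizers of linear functions.
We do not rely on this; for the face in our proof it is checked directly
in Remark~\ref{RMnormal}.

\subsection{Convex characterization of dec-minimality}
\label{SCphi}

Let $\varphi(k) = (n+1)^{k}$ for $k \in \ZZ$, and extend $\varphi$ to $\RR$
by linear interpolation between consecutive integers. Define
\[
 \Phi(x) = \varphi(x_{1}) + \cdots + \varphi(x_{n}) \qquad (x \in \RR^{n}).
\]

\begin{lemma}[{cf.~\cite[Proposition~3.4]{FMpartII}}] \label{LMdec}
If $S \subseteq \ZZ^{n}$ has a dec-min element, then $\decmin(S)$ is the
set of minimizers of $\Phi$ on $S$.
\end{lemma}

\begin{proof}
Since $\Phi$ is symmetric, it suffices to show that $x <_{\rm dec} y$
implies $\Phi(x) < \Phi(y)$ for $x, y \in \ZZ^{n}$.
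Let $j$ be the first position at which $x{\downarrow}$ and $y{\downarrow}$
differ, and let $k = y{\downarrow}_{j}$.
The earlier positions contribute equally to $\Phi(x)$ and $\Phi(y)$.
The others contribute at most $n(n+1)^{k-1}$ to $\Phi(x)$ and at least
$(n+1)^{k}$ to $\Phi(y)$.
\end{proof}

\begin{lemma} \label{LMaffine}
For each $c \in \RR^{n}$ there is an affine function $\ell \le \Phi$ that
agrees with $\Phi$ exactly on $\B(c)$.
In particular, $\Phi$ is affine on $\B(c)$.
\end{lemma}

\begin{proof}
The slope of $\varphi$ on $[k,k+1]$ is $n(n+1)^{k}$, which increases strictly
with $k$. Hence some affine function $\ell_{i} \le \varphi$ agrees with
$\varphi$ exactly on $[\lfloor c_{i} \rfloor, \lceil c_{i} \rceil]$:
take the line through $(c_{i}, \varphi(c_{i}))$ with slope $\varphi'(c_{i})$
if $c_{i} \notin \ZZ$, and with a slope strictly between the two adjacent
slopes if $c_{i} \in \ZZ$.
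Put $\ell(x) = \sum_{i} \ell_{i}(x_{i})$.
\end{proof}

\section{Proof Based on the Barycenter}
\label{SCproof}

We prove Theorem~\ref{THmain} in the following explicit form.

\begin{proposition} \label{PRmain}
Let $S \subseteq \ZZ^{n}$ be integrally convex with
$D = \decmin(S) \ne \emptyset$.
Let $c = \frac{1}{|D|} \sum_{x \in D} x$, and let $F$ be the smallest face
of $\overline{S}$ containing $c$. Then
\[
 D = F \cap \N(c).
\]
\end{proposition}

\begin{proof}
Let $\mu$ be the minimum of $\Phi$ on $S$. By Lemma~\ref{LMdec} it is attained
exactly on $D$.
By \eqref{ic}, each $x \in \overline{S}$ is a convex combination of points of
$S \cap \B(x)$, and $\Phi$ is affine on $\B(x)$. Therefore
\begin{equation} \label{lower}
 \Phi(x) \ge \mu \qquad (x \in \overline{S}).
\end{equation}

{\bf Step 1: $D \subseteq F \cap \N(c)$.}
We have $D \subseteq F$, because $c \in F$ is the average of the points of $D$.
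With $\ell$ as in Lemma~\ref{LMaffine}, inequality \eqref{lower} gives
\[
 \mu \le \Phi(c) = \ell(c) = \frac{1}{|D|} \sum_{x \in D} \ell(x)
 \le \frac{1}{|D|} \sum_{x \in D} \Phi(x) = \mu .
\]
Thus $\Phi(c) = \mu$, and every $x \in D$ satisfies $\ell(x) = \Phi(x)$,
which means $x \in \B(c)$.

{\bf Step 2: $F \cap \N(c) \subseteq D$.}
Let $y \in F \cap \N(c)$, so that $y \in \overline{S} \cap \ZZ^{n} = S$.
For small $\varepsilon > 0$, the point $w = c + \varepsilon (c - y)$ lies in
$\overline{S}$ by \eqref{face}.
It also lies in $\B(c)$, since for each $i$ either
$\lfloor c_{i} \rfloor < c_{i} < \lceil c_{i} \rceil$ or $y_{i} = c_{i}$.
As $\Phi$ is affine on $\B(c)$ and $\Phi(c) = \mu$, inequality \eqref{lower} gives
\[
 \mu \le \Phi(w) = \mu + \varepsilon (\mu - \Phi(y)) .
\]
Hence $\Phi(y) \le \mu$, and so $y \in D$.
\end{proof}

The representation in Theorem~\ref{THmain} follows with $z = \lfloor c \rfloor$
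and $z' = \lceil c \rceil$.
For the last assertion of the theorem, write any $x \in \overline{D}$ as a
convex combination of points of $D \subseteq z + \{0,1\}^{n}$ with positive
coefficients. These points agree with $x$ in every coordinate in which $x$ is
integral, so they lie in $\N(x)$, and $D$ satisfies \eqref{ic}.
This completes the proof.

\begin{remark} \label{RMnormal}
The face $F$ is the set of minimizers of a linear function on $\overline{S}$,
as in \cite{MT25}, whether or not $S$ is finite.
Indeed, $T = \{ y \in S \mid \| y - c \|_{\infty} < 2 \}$ is finite, and by
\eqref{ic} the polytope $\overline{T}$ coincides with $\overline{S}$ near $c$.
Describe $\overline{T}$ by finitely many linear inequalities, and let
$\langle a^{j}, x - c \rangle \ge 0$ $(j \in J)$ be those that are tight at $c$.
They define $\overline{S}$ near $c$, and by convexity they hold on all of
$\overline{S}$.
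By \eqref{face}, a point $y \in \overline{S}$ belongs to $F$ if and only if it
satisfies all of them with equality, that is, if and only if it minimizes
$\langle \sum_{j \in J} a^{j}, \cdot \, \rangle$ on $\overline{S}$.
\end{remark}

\begin{remark} \label{RMsmallest}
The face and the cube in Proposition~\ref{PRmain} are both the smallest possible.
A face containing $D$ contains $c$, and hence $F$.
If $D \subseteq [z,z']_{\ZZ}$ with $z, z' \in \ZZ^{n}$, then $z \le c \le z'$,
and hence $\N(c) \subseteq [z,z']_{\ZZ}$.
\end{remark}

\begin{example} \label{EXtwo}
We apply Proposition~\ref{PRmain} to the two integrally convex sets treated in
\cite[Examples~3.1 and~4.1]{MT25}.
\begin{enumerate}
\item
In $S = \{ (2,1,1,0), (2,1,0,1), (1,2,1,0), (1,2,0,1), (2,2,0,0) \}$,
the first four points are dec-min, and
$c = (\frac32, \frac32, \frac12, \frac12)$.
The cube $\N(c) = \{1,2\}^{2} \times \{0,1\}^{2}$ contains all of $S$.
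The face $F$ is the square on which $x_{1} + x_{2} = 3$, and it excludes the
fifth point.

\item
In $S = \{ (1,1,0,1), (1,0,1,1), (2,0,0,0), (0,1,1,2) \}$,
the first two points are dec-min, and $c = (1, \frac12, \frac12, 1)$.
Since $c$ is also the midpoint of the last two points, $F = \overline{S}$.
This time those points are excluded by the cube
$\N(c) = \{1\} \times \{0,1\}^{2} \times \{1\}$.
\end{enumerate}
\end{example}

\end{document}
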